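\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage,hyperref}

\newtheorem{Thm}{Theorem}
\newtheorem{Propn}[Thm]{Proposition}

\newcommand{\bs}{\boldsymbol}
\newcommand{\bb}{\mathbb}
\newcommand{\cl}{\mathcal}
\newcommand{\Amap}{\bs{\mathsf A}}
\newcommand{\Emap}{\bs{\mathsf E}}
\newcommand{\scp}[2]{\langle #1,\, #2 \rangle}
\newcommand{\im}{\mathsf{i}\mkern1mu}
\newcommand{\myp}[1]{\medskip\noindent\textbf{#1} }
\DeclareMathOperator{\supp}{supp}

\title{A Short Proof of the Localization Guarantee for\\ Dithered Quantized Radar using Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Feuillen, Xu, Vandendorpe and Jacques that projected back projection accurately estimates all bounded sparse radar scenes from their dithered quantized observations, for any sensing matrix with the restricted isometry property. The existing proof must control how many measurements meet a jump of the quantizer in each ball of a covering. We show that this step is unnecessary. Since the quantizer is non-decreasing, one deterministic inequality extends a bound on a net to all signals. The only external result used is Hoeffding's inequality, applied once. The constants are explicit, and the hypotheses are slightly weaker than the original ones.
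\end{abstract}

\section{Introduction}

Quantized compressive sensing studies the estimation of sparse signals from a few coarsely digitized linear measurements. A random \emph{dithering} added before a uniform quantizer makes the quantization error centered, so that, for a fixed signal, this error averages out. It is harder to show that one draw of the dithering works for \emph{all} sparse signals. The usual passage from a finite net to the whole signal set relies on continuity, and a quantizer has jumps.

In radar, Feuillen, Xu, Vandendorpe and Jacques \cite{FXVJ} obtained such a uniform guarantee for the \emph{projected back projection} (PBP) of the signals received by two antennas. Their Prop.~1 bounds the error of PBP under the restricted isometry property (RIP) and the limited projection distortion (LPD). Their Prop.~2 shows that the RIP implies the LPD with high probability. The difficulty lies in this second statement, which they reduce to a result of Xu and Jacques \cite[Prop.~6.5]{XJ}.

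That result is proved in three stages, summarized in \cite{XSJ}. The error is first bounded on a net. A second probabilistic estimate shows that, on every ball of the covering, few measurements are discontinuous. The measurements are then split into continuous and discontinuous ones, which are bounded separately. The later approaches known to us also treat the jumps explicitly, and they require Gaussian or sub-Gaussian matrices. Chen, Liu, Ding and Ng \cite{CLDN} refine the covering argument of \cite{XJ}. Genzel and Stollenwerk \cite{GS} approximate the non-linearity by Lipschitz functions. Abdalla, Balan and Chen \cite{ABC} handle piecewise Lipschitz non-linearities with a covering argument and a bound on the probability of falling near a jump.

In this article, we prove both propositions of \cite{FXVJ} with the first stage alone. Our contribution has two aspects. First, we replace the other two stages by the observation that the back projection of the quantized measurements is a \emph{monotone map}. We do not compare a signal with its nearest net point. We compare it with a net point lying slightly \emph{ahead of it in the direction of its back projected error}. Every jump met between the two points then has a favorable sign and can be dropped. Second, the argument runs directly on complex vectors, one support at a time. It needs no reduction to a real sensing model, and it gives the final guarantee under the RIP of order $2K$, where chaining the two statements of \cite{FXVJ} asks for order $4K$.

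The principle behind this argument is classical. Testing a monotone map at a shifted point is known as Minty's trick \cite{Minty}. That monotonicity or convexity turns pointwise convergence into uniform convergence is familiar in convex analysis \cite[Thm.~25.7]{Rock} and in asymptotic statistics \cite{Ritov,HP}. The monotone map attached to a non-decreasing link function also underlies the estimator of \cite{JN}. We are not aware of an earlier use of this principle to establish the LPD. The concentration on the net and the thresholding argument of Prop.~\ref{prop:pbp} are standard and follow \cite{XJ}.

Sec.~\ref{sec:radar} and Sec.~\ref{sec:quant} recall the sensing model and record three elementary properties of the quantizer. Sec.~\ref{sec:loc} states the guarantees, proves their deterministic part and compares them with those of \cite{FXVJ}. The Appendix contains the new argument in full.

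\myp{Notations:} Bold letters stand for vectors and matrices, $\im^2=-1$, and $[N]=\{1,\dots,N\}$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms, and $\scp{\bs a}{\bs b}$ for the Hermitian product. Its real part $\bs a\cdot\bs b:=\Re\scp{\bs a}{\bs b}$ is the scalar product of $\bb C^D\simeq\bb R^{2D}$. For $S\subset[N]$, the symbols $\bs u_S$, $\bs B_S$ and $\bs B_{S,:}$ keep the entries, the columns and the rows indexed by $S$, respectively. The set of $k$-sparse vectors of $\bb C^N$ is $\bar\Sigma^N_k$. Throughout, $\delta>0$, $0<\epsilon<1$ and $1\le K\le N/2$ (the setting of \cite{FXVJ} is $K\ll N$).

\section{Two-Antenna Radar Model}
\label{sec:radar}

In the model of \cite{FXVJ}, a scene with at most $K$ targets at distinct ranges of a grid $R_1,\dots,R_N$ is a matrix $\bs X=(\bs x_1,\bs x_2)\in\bb C^{N\times2}$, with one column per antenna. Its non-zero rows mark the occupied ranges, and the phase difference within such a row encodes the angle of the target. Sampled at the frequencies $f_1,\dots,f_M$, the signal of antenna $p\in\{1,2\}$ is $\bs\Phi\bs x_p$, where $\Phi_{mn}=\exp(-4\pi\im f_mR_n/c_0)$ and $c_0$ is the speed of light.

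Below, $\bs\Phi\in\bb C^{M\times N}$ may be any fixed matrix, and the scenes belong to
\[
\Theta^K:=\{\bs U\in\bb C^{N\times2}:\ \bs U\text{ has at most $K$ non-zero rows}\}.
\]
This is the closure of the set so denoted in \cite{FXVJ}, whose matrices have two columns with equal supports.

\section{Dithered Quantization of the Observations}
\label{sec:quant}

Let $\cl Q(\lambda)=\delta\lfloor\lambda/\delta\rfloor+\delta/2$ act on the real and imaginary parts of each entry of a vector. The dithering $\bs\xi\in\bb C^M$ has $2M$ independent real coordinates, all uniform on $[-\delta/2,\delta/2]$. The observations are
\[
\bs Z=\big(\Amap(\bs x_1),\Amap(\bs x_2)\big),\qquad \Amap(\bs u):=\cl Q(\bs\Phi\bs u+\bs\xi).
\]
They take one bit per real coordinate when $\delta>2\max_p\|\bs\Phi\bs x_p\|_\infty$.

We need three properties of this quantizer. Write $\lambda\in\bb R$ as $q+t\delta$ with $q\in\delta\bb Z+\delta/2$ and $0\le t<1$. If $\xi$ is uniform on $[-\delta/2,\delta/2]$, then $\cl Q(\lambda+\xi)$ equals $q+\delta$ with probability $t$, and $q$ otherwise. This gives the first two:
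\begin{equation}
\label{eq:centered}
\cl Q(\lambda+\xi)-\lambda\ \text{ is centered and lies in a fixed interval of length }\delta.
\end{equation}
The third is that $\cl Q$ is non-decreasing. Summing over the real coordinates, we get
\begin{equation}
\label{eq:mono}
\big(\cl Q(\bs a)-\cl Q(\bs b)\big)\cdot(\bs a-\bs b)\ \ge\ 0,\qquad\forall\,\bs a,\bs b\in\bb C^M.
\end{equation}

\section{Guarantees for 2D Target Localization}
\label{sec:loc}

The PBP estimate $\hat{\bs X}$ is any point of $\Theta^K$ closest to $\frac1M\bs\Phi^*\bs Z$ in Frobenius norm. As in \cite{FXVJ}, it is computed by keeping $K$ rows of largest norm.

We write $\frac1{\sqrt M}\bs\Phi\in{\rm RIP}(\bar\Sigma^N_k,\epsilon)$ if
\[
(1-\epsilon)\|\bs u\|^2\le\tfrac1M\|\bs\Phi\bs u\|^2\le(1+\epsilon)\|\bs u\|^2,\qquad\forall\,\bs u\in\bar\Sigma^N_k,
\]
and $\Amap\in{\rm LPD}(\bar\Sigma^N_k,\bs\Phi,\nu)$ if
\begin{equation}
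\label{eq:lpd}
\tfrac1M\big|\scp{\Amap(\bs w)-\bs\Phi\bs w}{\bs\Phi\bs v}\big|\le\nu
\end{equation}
for all $\bs w,\bs v\in\bar\Sigma^N_k$ of norm at most one.

It is convenient to read the LPD one support at a time. For $S\subset[N]$ with $|S|=2K$, the \emph{back projected error} is the map $\Emap_S:\bb C^{2K}\to\bb C^{2K}$ given by
\[
\Emap_S(\bs w):=\tfrac1M\bs\Phi_S^*\big(\cl Q(\bs\Phi_S\bs w+\bs\xi)-\bs\Phi_S\bs w\big).
\]
We work with the condition
\begin{equation}
\label{eq:E}
\|\Emap_S(\bs w)\|\le\nu\qquad\text{whenever }|S|=2K\text{ and }\|\bs w\|\le1.
\end{equation}
By duality, \eqref{eq:E} says that \eqref{eq:lpd} holds for all $\bs w,\bs v$ in the unit ball of $\bb C^N$ with $|\supp\bs w\cup\supp\bs v|\le2K$. Therefore,
\begin{equation}
\label{eq:chain}
\Amap\in{\rm LPD}(\bar\Sigma^N_{2K},\bs\Phi,\nu)\quad\Longrightarrow\quad\eqref{eq:E}\quad\Longrightarrow\quad\Amap\in{\rm LPD}(\bar\Sigma^N_{K},\bs\Phi,\nu).
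\end{equation}

The first guarantee is deterministic.

\begin{Propn}
\label{prop:pbp}
If $\frac1{\sqrt M}\bs\Phi\in{\rm RIP}(\bar\Sigma^N_{2K},\epsilon)$ and \eqref{eq:E} holds, then every $\bs X\in\Theta^K$ with $\|\bs x_1\|,\|\bs x_2\|\le1$ satisfies
\[
\|\hat{\bs X}-\bs X\|_F\le2\big(\epsilon\|\bs X\|_F+\sqrt2\,\nu\big).
\]
\end{Propn}

\begin{proof}
Let $\bs Y=\frac1M\bs\Phi^*\bs Z$, and let $S$ be a set of $2K$ indices containing those of the non-zero rows of $\bs X$ and $\hat{\bs X}$. The rows outside $S$ contribute equally to both sides of $\|\bs Y-\hat{\bs X}\|_F^2\le\|\bs Y-\bs X\|_F^2$, so this inequality survives their removal. The triangle inequality then gives $\|\hat{\bs X}-\bs X\|_F\le2\|(\bs Y-\bs X)_{S,:}\|_F$. With $\bs w_p=(\bs x_p)_S$,
\[
(\bs Y-\bs X)_{S,:}=\big(\tfrac1M\bs\Phi_S^*\bs\Phi_S-\mathbf{Id}\big)\bs X_{S,:}+\big(\Emap_S(\bs w_1),\Emap_S(\bs w_2)\big).
\]
By the RIP, the Hermitian matrix $\frac1M\bs\Phi_S^*\bs\Phi_S-\mathbf{Id}$ has operator norm at most $\epsilon$. By \eqref{eq:E}, the last term has Frobenius norm at most $\sqrt2\,\nu$.
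\end{proof}

The second guarantee, whose proof is the Appendix, provides \eqref{eq:E} from the upper half of the RIP.

\begin{Propn}
\label{prop:lpd}
Assume that $\frac1M\|\bs\Phi\bs u\|^2\le2\|\bs u\|^2$ for all $\bs u\in\bar\Sigma^N_{2K}$, and that
\begin{equation}
\label{eq:M}
M\ \ge\ 16\,\epsilon^{-2}K\Big[\ln\frac{eN}{2K}+4\ln\Big(1+\frac{20}{\epsilon}\Big)\Big].
\end{equation}
Then, with probability at least $1-e^{-\epsilon^2M/8}$, \eqref{eq:E} holds with $\nu=4\epsilon(1+\delta)$, and in particular $\Amap\in{\rm LPD}\big(\bar\Sigma^N_K,\bs\Phi,4\epsilon(1+\delta)\big)$.
\end{Propn}

Inserting this $\nu$ and $\|\bs X\|_F\le\sqrt2$ in Prop.~\ref{prop:pbp} bounds the error by $10\sqrt2\,\epsilon(1+\delta)$. This proves the main result.

\begin{Thm}
\label{thm:main}
Assume $\frac1{\sqrt M}\bs\Phi\in{\rm RIP}(\bar\Sigma^N_{2K},\epsilon)$ and \eqref{eq:M}. With probability at least $1-e^{-\epsilon^2M/8}$ over the dithering, simultaneously for all $\bs X\in\Theta^K$ with $\|\bs x_1\|,\|\bs x_2\|\le1$,
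\[
\|\hat{\bs X}-\bs X\|_F\le15\,\epsilon(1+\delta).
\]
\end{Thm}

\noindent Up to logarithmic factors, \eqref{eq:M} allows $\epsilon$ of order $\sqrt{K/M}$. For matrices having the RIP at that level, we recover the decay $O\big((1+\delta)\sqrt{K/M}\big)$ of \cite{FXVJ}.

\myp{Comparison with the original statements:} By \eqref{eq:chain}, Prop.~\ref{prop:pbp} applies under the hypotheses of \cite[Prop.~1]{FXVJ}, and it gives their bound $2(\epsilon+2\nu)$ for $\|\bs X\|_F\le1$. The normalization is implicit in that statement and explicit in \cite{XJ}, on which its proof rests. It cannot be dropped: if $\bs\Phi^*\bs\Phi=(1+\epsilon)M\,\mathbf{Id}$, the back projection is $(1+\epsilon)\bs X$ plus a bounded term, so the error is unbounded over $\Theta^K$.

Prop.~\ref{prop:lpd} contains \cite[Prop.~2]{FXVJ}, with the same distortion and the same form of failure probability. Indeed, the requirement made there, $M\ge C\epsilon^{-2}K\ln(N/K)\ln(1+c/\epsilon^3)$ for unspecified universal constants, implies \eqref{eq:M} when $C=112$ and $c=20$. To see this, set $a=\ln(N/K)>2/3$ and $b=\ln(1+20/\epsilon^3)>3$. The bracket in \eqref{eq:M} is then at most $2a+4b\le7ab$.

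Finally, combining the two propositions of \cite{FXVJ} gives the error $2\epsilon+16\epsilon(1+\delta)$ under the RIP of order $4K$. Thm.~\ref{thm:main} is slightly stronger on both counts.

\section{Conclusion}

We have shown that the uniform guarantee for PBP in dithered quantized radar follows from one union bound and the monotonicity of the quantizer. The proof uses only \eqref{eq:centered}, \eqref{eq:mono} and the independence of the dithering coordinates. It never asks where the jumps are or how many are crossed. It does need a monotone non-linearity, and room to shift a signal inside a low-dimensional subspace. We therefore make no claim on the general signal sets of \cite{XJ,CLDN} or the non-monotone observations of \cite{GS,ABC}, which lie outside the setting of \cite{FXVJ}.

\appendix

\section{Proof of Prop.~\ref{prop:lpd}}

We use Hoeffding's inequality \cite[Thm.~2]{Hoef}: if the real random variables $\zeta_j$ are independent, centered, and lie in fixed intervals of lengths $\ell_j$, then $\bb P(\sum_j\zeta_j>t)\le\exp(-2t^2/\sum_j\ell_j^2)$ for all $t>0$.

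Set $r=\epsilon/5$, and let $\cl N$ be a maximal $r$-separated subset of the ball $\{\|\bs u\|\le2\}$ of $\bb C^{2K}\simeq\bb R^{4K}$. Every point of this ball is within $r$ of $\cl N$. The open balls of radius $r/2$ centered on $\cl N$ are disjoint and lie in the ball of radius $2+r/2$, so $|\cl N|\le(1+20/\epsilon)^{4K}$.

\myp{On the net:} Fix $S$ with $|S|=2K$ and $\bs u,\bs v\in\cl N$. By \eqref{eq:centered},
\[
M\,\Emap_S(\bs u)\cdot\bs v=\big(\cl Q(\bs\Phi_S\bs u+\bs\xi)-\bs\Phi_S\bs u\big)\cdot\bs\Phi_S\bs v
\]
is a sum of $2M$ independent centered variables with $\sum_j\ell_j^2=\delta^2\|\bs\Phi_S\bs v\|^2\le8M\delta^2$. Hence $\Emap_S(\bs u)\cdot\bs v>\epsilon\delta$ with probability at most $e^{-\epsilon^2M/4}$. By \eqref{eq:M}, the number of triples $(S,\bs u,\bs v)$ is at most
\[
\Big(\frac{eN}{2K}\Big)^{2K}\Big(1+\frac{20}{\epsilon}\Big)^{8K}\le e^{\epsilon^2M/8}.
\]
So, with probability at least $1-e^{-\epsilon^2M/8}$, we have $\Emap_S(\bs u)\cdot\bs v\le\epsilon\delta$ for all triples. For any $\bs g\ne\bs0$, a point $\bs v\in\cl N$ within $r$ of $2\bs g/\|\bs g\|$ satisfies $\bs g\cdot\bs v\ge\|\bs g\|$. On this event, therefore,
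\begin{equation}
\label{eq:net}
\|\Emap_S(\bs u)\|\le\epsilon\delta\qquad\text{for all $S$ and all }\bs u\in\cl N.
\end{equation}

\myp{Off the net:} Assume \eqref{eq:net}. Take any $S$ and any $\bs w$ with $\|\bs w\|\le1$ and $\bs g:=\Emap_S(\bs w)\ne\bs0$. The shifted point $\bs w+2r\bs g/\|\bs g\|$ has norm at most $2$, so some $\bs u\in\cl N$ is within $r$ of it. Then $\bs h:=\bs u-\bs w$ satisfies
\[
\bs g\cdot\bs h\ge r\|\bs g\|,\qquad\|\bs h\|\le3r.
\]
By the monotonicity \eqref{eq:mono},
\[
0\ \le\ \tfrac1M\big(\cl Q(\bs\Phi_S\bs u+\bs\xi)-\cl Q(\bs\Phi_S\bs w+\bs\xi)\big)\cdot\bs\Phi_S\bs h\ =\ \big(\Emap_S(\bs u)-\bs g\big)\cdot\bs h+\tfrac1M\|\bs\Phi_S\bs h\|^2.
\]
Consequently,
\[
r\|\bs g\|\ \le\ \bs g\cdot\bs h\ \le\ \Emap_S(\bs u)\cdot\bs h+2\|\bs h\|^2\ \le\ 3r\epsilon\delta+18r^2.
\]
Dividing by $r=\epsilon/5$ gives $\|\Emap_S(\bs w)\|\le3\epsilon\delta+\frac{18}{5}\epsilon\le4\epsilon(1+\delta)$. This is \eqref{eq:E}, and the LPD follows from \eqref{eq:chain}.\qed

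\end{document}
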